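\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\Mask}{Mask}

\title{Sparse Regression over Hierarchies of Overlapping Groups:\\ The Computational Price of Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many regression problems come with a hierarchy of overlapping groups: a few groups are active, each through a few of its subgroups, and so on down to single features. Projection onto such a model is NP-hard, and the guarantee of greedy projection degrades linearly with the depth. We give a polynomial-time estimator for every depth and every pattern of overlap. Suppose that a hierarchy of depth $d$ allows $e^H$ distinct supports, of size at most $s$, and that the Gaussian design has condition number $\kappa$. Then $O(\kappa(H+s\log d))$ samples suffice. For isotropic designs and noise variance $\lambda^2$, the squared error is at most $2\lambda^2(H+s\log d)/n$ to first order. No estimator can improve the first term, for any hierarchy. The second term is statistically unnecessary. However, under a variant of the planted clique assumption, which we support with a low-degree bound, no polynomial-time estimator can improve it in the worst case, even in the constant~$2$.
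\end{abstract}

\section{Introduction}

Features in high-dimensional regression are often organized at several scales. Genes form complexes, complexes form pathways, and pathways form processes. At each scale the units overlap, and only a few are expected to matter. Jain, Rao and Dhillon \cite{jrd} analyzed greedy hard thresholding for overlapping groups and extended it to sparse overlapping groups (SoG). They observed that deeper hierarchies could also be handled if a suitable approximate projection were available. This leaves open how many samples an efficient algorithm needs for a hierarchy of overlapping groups.

To be specific, suppose that
\begin{equation}\label{eq:model}
y=Xw^*+\xi,
\end{equation}
where the $n$ rows of $X$ are i.i.d.\ $N(0,\Sigma)$ and $\xi\sim N(0,\lambda^2I)$ is independent of $X$. The covariance $\Sigma$ is unknown, and $\kappa=\smax/\smin$ is the ratio of its extreme eigenvalues. The support of $w^*\in\R^p$ arises by choosing $k_1$ of $B_1$ groups, then $k_2$ of the $B_2$ subgroups of each chosen group, and so on for $d$ levels. Let $s$ be the largest size of such a support, and let $H$ be the logarithm of the number of \emph{distinct} supports. Then
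\[
s\log 2\le H\le \bar H:=\sum_{j=1}^d k_1\cdots k_j\log\frac{eB_j}{k_j}.
\]
The quantity $\bar H$ is the usual count for disjoint groups. Overlap can make $H$ far smaller.

Exhaustive search needs $O(H)$ samples, but efficient methods face two obstacles. Approximating the distance to the model within any factor is NP-hard already for $d=2$, since it decides set cover. Greedy selection can be applied recursively, but its classical analysis captures only a $1/(d+1)$ fraction of the optimal energy.

We show that the efficient sample complexity is governed by
\begin{equation}\label{eq:phi}
\Phi=\min\{H+s\log D,\ \bar H\},\qquad D=\min\{d,\ 1+\lfloor\log_2 s\rfloor\}.
\end{equation}
Our algorithm runs in time polynomial in the size $N=B_1\cdots B_d$ of the hierarchy, with an exponent independent of $d$. It recovers $w^*$ stably from $O(\kappa\Phi)$ samples (Theorem~\ref{thm:main}). Thus overlap never costs more than a constant factor over the count for disjoint groups, and the condition number is paid only once, whatever the depth. For $\Sigma=I$ the squared error is at most $(2+o(1))\lambda^2\Phi/n$ when $s\ll\Phi\ll n$ (Theorem~\ref{thm:sharp}). This is exactly minimax for each individual hierarchy with $s\log(2D)\ll H$.

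The term $s\log D$ is not an artifact of the method. Under Assumption~\ref{ass}, there are hierarchies on which exhaustive search needs $O(s)$ samples and every polynomial-time estimator needs $\Omega(s\log d)$. Moreover, for large fixed $d$ and every bound on $H/s$, the best worst-case error achievable in polynomial time is $2\lambda^2(H+s\log d)/n$ to first order (Theorem~\ref{thm:hard}). This gap occurs with perfectly conditioned data. All our other results are unconditional.

The main idea is to let the greedy procedure count a feature up to about $d$ times. With this allowance it loses almost nothing, on any input. Overcounting is cheap on \emph{noise}, because $d$ compatible supports are determined by their union together with about $\log d$ nats per element. A multiplicative loss of $d$ in optimization thereby becomes an additive loss of $s\log d$ in estimation.

\subsection{Related Work}

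Model-based recovery \cite{mbcs} requires exact projections. These exist for hierarchies of disjoint groups \cite{hihtp}, but are NP-hard under overlap \cite{bald}. The framework of \cite{his} requires both a head and a tail approximation, which \cite{bks} provides for one level of groups when each feature lies in boundedly many of them. Forward greedy selection is studied in \cite{hzm}. For SoG, the convex program of \cite{rncr} pays the square of the largest number of groups containing a feature, and \cite{jrd} states the bound $\kappa^2k_1\log B_1+\kappa^4k_1k_2\log B_2$. Optimal rates for two disjoint levels are in \cite{czz,lzy}, and the constant $2$ for unstructured sparse regression is in \cite{guo}. We know of no earlier optimal guarantee, or computational lower bound, for regression over deep overlapping hierarchies.

Several of our tools have a history. Recursive greedy selection comes from Steiner tree problems \cite{charikar,cek}, and we optimize over small sets by color coding \cite{ayz,nss}. Our thresholding operator is a structured nonnegative garrote \cite{breiman}. Judging a relaxation by its value on noise follows \cite{cj}. The statistical lower bound combines successive decoding \cite{jb} with an area argument as in \cite{rxz}. The branching structure of our hard instances is adapted from lower bounds for group Steiner trees \cite{hkksw,hk}. Those results concern worst-case optimization and do not by themselves bound sample complexity.

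\section{Greedy Thresholding for Hierarchies of Overlapping Groups}

We write $\circ$ for the entrywise product, $z_S$ for $z$ with the entries outside $S$ set to zero, and $u(S)=\sum_{i\in S}u_i$. The letter $C$ denotes large absolute constants. Running times count arithmetic operations.

\begin{definition}[Hierarchy]
Let $B_j\ge2$ and $1\le k_j\le B_j$ for $1\le j\le d$. A hierarchy is a rooted tree of depth $d$ in which every node at level $j-1$ has $B_j$ children. Each of its $N$ leaves is blank or carries one feature, and each feature in $[p]$ is carried by at least one leaf. A set of leaves is \emph{admissible} if, at every node of level $j-1$, it meets the subtrees of at most $k_j$ children. The family $\F_v$ consists of the feature sets carried by admissible sets of leaves below $v$. We put $\F=\F_{\rm root}$, $H=\log|\F|$ and $s=\max_{S\in\F}|S|$.
\end{definition}

The group at a node is the set of features below it. A feature may be carried by any number of leaves, so overlaps are arbitrary. A shared subgroup is listed under each of its parents, and blanks allow unequal group sizes. SoG is the case $d=2$, and ordinary overlapping groups have $d=2$ and $k_2=B_2$. Each $\F_v$ is closed under taking subsets. Algorithms are given the hierarchy and $s$, but not $H$.

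\subsection{A Relaxation That Counts Features Several Times}

Fix $\eps\le1/4$ with $1/\eps$ a power of two. Let $r$ be the least power of two with $r\ge D/\eps$. The elements of $[r]$ are \emph{colors}, and a \emph{block} is a dyadic subinterval of $[r]$ of size at least $1/\eps$. Put $b_v=\log_2B_j$ for a node $v$ at level $j\ge1$, and $b_{\rm root}=0$.

\begin{definition}[Plan]
A plan $\Pi$ consists of open nodes and pieces.
\begin{itemize}
\item The \emph{open} nodes are internal nodes that form a subtree containing the root. Each has a block $A_v$, contained in the block of its parent, and $A_{\rm root}=[r]$.
\item A \emph{piece} is a nonempty set $P_c\in\F_c$ placed at a non-open child $c$ of an open node $v$. Its block is $A_v$. A node holds at most one piece.
\end{itemize}
At most $k_j$ children of an open node at level $j-1$ may be open or hold a piece. Give each piece an independent uniform color from its block, and let $\cov_i(\Pi)$ be the expected number of distinct colors among the pieces containing feature $i$. Finally, let
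\[
\cost(\Pi)=\sum_c|P_c|+\frac{\eps^3}{4}\sum_{v\ \mathrm{open}}b_v|A_v|^2 .
\]
\end{definition}

Let $\alpha=1+3\eps$. Our relaxation of $\F$, and the norm it induces, are
\[
Q=\bigl\{x\in[0,1]^p:\ x\le\alpha\,\E\cov(\Pi)\text{ for a random plan with }\E\cost(\Pi)\le(1+2\eps)s\bigr\},
\]
\[
\|g\|_Q^2=\max_{x\in Q}\sum_ix_ig_i^2 .
\]
The following bound on its statistical size is proved in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
If $g\sim N(0,I)$, then $\E\|g\|_Q^2\le V:=(2+C\eps)\Phi+Cs/\eps^3$.
\end{lemma}

\subsection{Recursive Greedy Selection}

Fix weights $u\in\R_+^p$ and a price $\beta\ge0$. Let $m=\lceil\log_2N\rceil$. For \emph{ranks} $0\le q\le D$, put
\[
a_q=\min\{r,\ 2^{\lceil q/2\rceil}/\eps\},\qquad \alpha_q=1+\sum_{i=1}^q\frac1{a_i}.
\]
Then $a_D=r$ and $\alpha_D\le1+2\eps+D/r\le\alpha$.

The \emph{gain} of an extension of a plan is the increase in $\langle u,\cov(\Pi)\rangle$. Its \emph{score at rank $q$} is $\alpha_q$ times its gain, minus $\beta$ times the increase in cost. A child $c$ of an open node with block $A$ has the following \emph{options}. Each is computed from the current plan and scored at its own rank.
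\begin{itemize}
\item Rank $0$: place at $c$ the set $P\in\F_c$ with $|P|\le m$ that has the largest score. If $P=\emptyset$, nothing is placed.
\item Rank $q'\ge1$, if $c$ is not a leaf: run $\textsc{Open}(c,q',A')$, for any block $A'\subseteq A$ of size $a_{q'}$.
\end{itemize}

\begin{algorithm}[H]
\caption{$\textsc{Open}(v,q,A)$, for $v$ at level $j-1$, $q\ge1$ and $|A|=a_q$}\label{alg:open}
\begin{algorithmic}[1]
\FOR{each child $c^*$ of $v$, starting each time from the current plan}
\STATE Open $v$ with block $A$.
\STATE Repeat $k_j-1$ times: among the options of rank at most $q-1$ of the unused children other than $c^*$, apply the one with the best score and mark its child as used.
\STATE Apply the best option of $c^*$ of rank at most $q$.
\ENDFOR
\STATE \textbf{Output:} of these $B_j$ extensions, the one with the best score at rank $q$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
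In time $\mathrm{poly}(N,1/\eps)$, the call $\textsc{Open}(\mathrm{root},D,[r])$ returns a plan such that
\begin{equation}\label{eq:oracle}
\alpha\langle u,\cov(\Pi)\rangle-\beta\cost(\Pi)\ \ge\ u(S)-\beta(1+\eps)s\qquad\text{for all }S\in\F.
\end{equation}
Consequently $\mathbf 1_S\in Q$ for every $S\in\F$.
\end{lemma}

The proof is in Appendix~\ref{app:greedy}.

\subsection{Thresholding and Iteration}

Lemma~\ref{lem:greedy} yields a fractional substitute for hard thresholding, constructed in Appendix~\ref{app:mask}.

\begin{lemma}\label{lem:mask}
Given $z\in\R^p$ and $\delta>0$, one can compute $x=\Mask(z,\delta)\in Q$, in time polynomial in $N$, $1/\eps$ and $\log(2+\|z\|^2/\delta)$, such that
\begin{equation}\label{eq:mask}
\|x\circ z-z_S\|^2\le\sum_{i\notin S}x_iz_i^2+\delta\qquad\text{for all }S\in\F.
\end{equation}
\end{lemma}

Algorithm~\ref{alg:main} alternates this operator with Frank--Wolfe steps \cite{jaggi} on $f(w)=\frac1{2n}\|y-Xw\|^2$. We write $\dir(x,g)=x\circ g/\|\sqrt x\circ g\|$, and set it to zero if the denominator vanishes.

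\begin{algorithm}[H]
\caption{Regression over a hierarchy}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $X$, $y$, a bound $R_0\ge\|w^*\|$, iteration counts $J,T$
\STATE $w_0=0$, \ $x_0=0$, \ $R_t=2^{-t}R_0$, \ $\delta=(R_T/8)^2$
\FOR{$t=0,\dots,T-1$}
\STATE $z=w_t$
\FOR{$i=0,\dots,J-1$}
\STATE $g=\nabla f(z)$, \ $x'=\Mask(g,\|g\|_\infty^2/2)$ \ ($x'=0$ if $g=0$)
\STATE $v=w_t-R_t\bigl(2\dir(x',g)+\dir(x_t,g)\bigr)$, \ $z\leftarrow z+\frac2{i+2}(v-z)$
\ENDFOR
\STATE $x_{t+1}=\Mask(z,\delta)$, \ $w_{t+1}=x_{t+1}\circ z$
\STATE If $\|w_{t+1}-z\|>R_t$, stop and output $\hat w=w_t$.
\ENDFOR
\STATE \textbf{Output:} $\hat w=w_T$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Performance Bounds}

Our first guarantee covers every hierarchy and every condition number.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} with $\supp(w^*)\in\F$, and let $n\ge C\kappa\Phi$. Run Algorithm~\ref{alg:main} with $\eps=1/4$ and $J\ge C\kappa$. It takes time $\mathrm{poly}(N,n,J,T)$, and with probability at least $1-e^{-4\Phi}$,
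\[
\|\hat w-w^*\|\le C\lambda\sqrt{\frac{\kappa\,\Phi}{\smin\,n}}+10\cdot2^{-T}R_0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\subsubsection*{Remarks}
The algorithm does not need $\Sigma$, $\lambda$ or $H$. The sample size does not depend on the target accuracy, so for $\lambda=0$ the output converges to $w^*$ geometrically in $T$.

For SoG, the inequality $\Phi\le\bar H$ shows that
\[
O\Bigl(\kappa\Bigl(k_1\log\frac{eB_1}{k_1}+k_1k_2\log\frac{eB_2}{k_2}\Bigr)\Bigr)
\]
samples suffice under arbitrary overlap. This reduces both the $\kappa^2$ and the $\kappa^4$ of \cite{jrd} to $\kappa$. At any depth, $\Phi=O(H\log(2D))=O(H\log\log(4s))$.

\subsection{The Exact Constant}

For isotropic designs one more gradient step gives the sharp constant. Let $\Gamma(z)=\Mask(z,\delta)\circ z$, and define
\[
w'=\Gamma(\hat w),\qquad \tilde w=\Gamma\bigl(w'-\nabla f(w')\bigr).
\]

\begin{theorem}\label{thm:sharp}
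For every $\eta\in(0,1]$ there are $\eps$ and $C_\eta$ with the following property. If $\Sigma=I$, $\supp(w^*)\in\F$, $\Phi\ge C_\eta s$, $n\ge C_\eta\Phi$ and $J\ge C$, then with probability at least $1-e^{-4s}$,
\[
\|\tilde w-w^*\|\le\lambda\sqrt{(2+\eta)\Phi/n}+C2^{-T}R_0 .
\]
\end{theorem}

This is also proved in Appendix~\ref{app:main}. The benchmark is the following lower bound, proved in Appendix~\ref{app:info}. We state it for a general family because Section~\ref{sec:hard} uses it again.

\begin{proposition}\label{prop:info}
For every $\eta\in(0,1]$ there is $C_\eta$ with the following property. Let $\Sigma=I$ and $\lambda>0$. Let $\mathcal E$ be a family of sets of size at most $s$, with $H_0:=\log|\mathcal E|\ge C_\eta s$. Let $c=1/8$, or let $c=2-\eta$ and $n\ge C_\eta H_0$. Then there is a prior on vectors supported within members of $\mathcal E$ under which every estimator satisfies
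\[
\Pr\bigl(\|\hat w-w^*\|^2\le c\lambda^2H_0/n\bigr)\le0.8 .
\]
\end{proposition}

\subsubsection*{Remarks}
Take $\mathcal E=\F$. For every sequence of hierarchies with $s\log(2D)\ll H\ll n$, the minimax squared error at confidence $0.9$ is $(2+o(1))\lambda^2H/n$, and $\tilde w$ attains it in polynomial time.

With unlimited computation, both theorems hold with $H$ in place of $\Phi$. To see this, replace $Q$ by the convex hull of $\{\mathbf 1_S:S\in\F\}$, and let $\Mask$ minimize $\|x\circ z-z\|$ over it. Then \eqref{eq:mask} is the first-order condition for this projection. The chi-square moment generating function gives $\E\|g\|_Q^2\le(2H+s\log\frac1\eps)/(1-\eps)$. Appendix~\ref{app:main} uses nothing else about $Q$. The term $s\log D$ is therefore purely computational.

\section{The Price of Depth}\label{sec:hard}

We now show that this term cannot be avoided. Consider tables $f_{uv}:[\Lambda]\to\{0,1\}$, one for each ordered pair $u\ne v$ in $[L]$. Under the \emph{null} law all entries are independent and uniform. Under the \emph{planted} law we draw $\sigma\in[\Lambda]^L$ uniformly and condition on $f_{uv}(\sigma_u)\ne f_{vu}(\sigma_v)$ for all $u\ne v$.

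\begin{assumption}\label{ass}
There is an integer $c_0\ge2$ such that, for $\Lambda=L^{c_0}$, every family of polynomial-size circuits distinguishes the two laws with advantage $o(1)$ as $L\to\infty$.
\end{assumption}

Join $(u,a)$ to $(v,b)$ when $f_{uv}(a)\ne f_{vu}(b)$. This gives a random $L$-partite graph of density $1/2$, in which $\sigma$ is a planted clique.

\begin{theorem}\label{thm:hard}
Suppose that Assumption~\ref{ass} holds, and let $\Sigma=I$ and $\lambda>0$. For every $\eta\in(0,1]$ there is $C_\eta$ with the following property. Fix $d\ge C_\eta$, $\tau\ge1$ and a polynomially bounded sample size $n=n(s)$. Let $c=1/11$, or let $c=2-\eta$ and $n\ge C_\eta(\tau+\log d)s$. Then no polynomial-time estimator achieves
\[
\|\hat w-w^*\|^2\le c\,\lambda^2\,\frac{\tau s+s\log d}{n}
\]
with probability $0.9$ for all large $s$, all hierarchies of depth $d$ with $H\le\tau s$, and all $w^*$ with support in $\F$.
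\end{theorem}

The proof, in Appendix~\ref{app:hard}, builds a random hierarchy in which any one selection reaches only an $O(1/d)$ fraction of the unplanted features. Hence there are few supports. The planted features are all reached by a hidden selection, yet to an efficient observer they look like a uniformly random set of density about $1/d$.

\subsubsection*{Remarks}
For large $d$, Theorem~\ref{thm:sharp} achieves the displayed bound with $c=2+\eta$. The two theorems therefore match for every $\tau$. For $\tau=1$, exhaustive search reaches squared error $\lambda^2$ from $O(s)$ samples, whereas efficient estimators need $\Theta(s\log d)$.

Assumption~\ref{ass} is not the standard planted clique conjecture, and we know no reduction between the two. There are two pieces of evidence for it. First, the low-degree likelihood ratio \cite{kwb} has exactly the same norm as for $L$-partite planted clique, with degrees doubled. In particular, polynomials of degree $(\log L)^{1.9}$ have vanishing advantage (Appendix~\ref{app:lowdeg}). Second, the assumption says that a generator of block locality two is pseudorandom. The attacks on such generators in \cite{lv,bbkk} need roughly $L\Lambda$ output bits or more, and ours has fewer than $L^2$.

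\section{Conclusions and Discussion}

Hierarchies of overlapping groups can be learned in polynomial time at any depth, from a number of samples linear in the condition number. For isotropic designs, the additional error due to efficiency is at most $2\lambda^2s\log d/n$ to first order, and this is tight under Assumption~\ref{ass}. Several questions remain. The running time is a polynomial of large degree, and we have not tested the method numerically. It is polynomial in the size of the hierarchy written as a tree; when subgroups are shared and the depth is unbounded, much shorter descriptions can exist. We also do not know whether the factor $\kappa$ is necessary for random designs; see \cite{lmw} for a related worst-case barrier.

\appendix

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

For every non-root node $c$ and every block $A$, draw $\pi(c,A)$ uniformly from $A$, independently of each other and of $g$. In any plan, give the piece at a child $c$ of $v$ the color $\pi(c,A_v)$. Let $S_\ell$ be the union of the pieces of color $\ell$. By the definition of $\cov$,
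\begin{equation}\label{eq:colors}
\sum_ig_i^2\cov_i(\Pi)=\E_\pi\sum_{\ell=1}^r\|g_{S_\ell}\|^2 .
\end{equation}
We fix $\pi$ and describe each $S_\ell$ separately.

\paragraph{Records.} A \emph{record} $\rho$ of color $\ell$ consists of a subtree $T$ containing the root, an integer $t\ge0$, and, for each $v\in T$, an integer $n_v\ge0$ and a tag. The tag is either a block containing $\ell$ or the symbol $*$. The tag of the root is $[r]$.

Let $\F(\rho)$ be the family of all sets of size at most $t$ that can be formed as follows. For each $v\in T$ tagged with a block $A$, choose at most $n_v$ children $c\notin T$ with $\pi(c,A)=\ell$. Choose a member of $\F_c$ for each of them, and take the union of everything chosen.

Let $\theta_v=1$ at the root. Elsewhere let $\theta_v=|A|$ if the tag is $A$, and $\theta_v=2$ if it is $*$. Define
\[
\len(\rho)=\sum_{v\in T}\log\bigl(2e\,2^{b_v}\theta_v\bigr)+\Bigl(t+1+\sum_{v\in T}n_v\Bigr)\log2 .
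\]
For each color, $\sum_\rho e^{-\len(\rho)}\le1$. Indeed, $\sum_{n\ge0}2^{-n-1}=1$, and the sum of $1/\theta_v$ over the tags of a node is at most $1$. It remains to bound $Z_{\rm root}$, where $Z_v=\sum_T\prod_{v'\in T}(e2^{b_{v'}})^{-1}$ and the sum is over subtrees rooted at $v$. We have $Z_v=(e2^{b_v})^{-1}\prod_c(1+Z_c)$, so $Z_v\le2^{-b_v}$ by induction from the leaves.

Put
\[
Y_\rho=\frac{1-\eps}2\max_{S\in\F(\rho)}\|g_S\|^2-\log|\F(\rho)|-\frac t2\log\frac1\eps-\len(\rho),\qquad W=\sum_\rho e^{Y_\rho},
\]
where the sum is over the records of all colors. Since $\E\exp(\frac{1-\eps}2\|g_S\|^2)=\eps^{-|S|/2}$, we have $\E_gW\le r$.

\paragraph{The records of a plan.} A plan determines a record $\rho_\ell$ for each color. Its tree $T_\ell$ contains the open nodes $v$ with $\ell\in A_v$, tagged $A_v$. It also contains every other open node $c$ with $\pi(c,A_{\mathrm{parent}(c)})=\ell$, tagged $*$. This is a subtree because blocks are nested. The integer $n_v$ counts the pieces of color $\ell$ at children of $v$, and $t_\ell$ is the total size of the pieces of color $\ell$. Then $S_\ell\in\F(\rho_\ell)$.

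From now on let $t=\sum_\ell t_\ell\le\cost(\Pi)$. A non-root open node $v$ occurs in at most $2|A_v|$ records, and contributes at most $\log(2e2^{b_v}|A_v|)\le2b_v|A_v|$ to the first sum in each length. Pieces are nonempty, so
\begin{equation}\label{eq:len}
\sum_\ell\len(\rho_\ell)\le3r+16\eps^{-3}\cost(\Pi)+2t .
\end{equation}

\paragraph{Recombination.} The key inequality is
\begin{equation}\label{eq:recomb}
\sum_\ell\log|\F(\rho_\ell)|\le\min\{H+t\log(er),\ \bar H\}.
\end{equation}
Choose $S'_\ell\in\F(\rho_\ell)$ arbitrarily for each $\ell$, with a representation as above. Consider an open node $v$ at level $j-1$. The children chosen at $v$ for different colors are distinct, since their values $\pi(c,A_v)$ differ. None of them is open, since an open child with $\pi(c,A_v)=\ell$ belongs to $T_\ell$. Their total number is at most the number of pieces that $\Pi$ places at children of $v$. Together with the open children, at most $k_j$ children of $v$ are therefore used. So the representations combine into one admissible set of leaves, and $U=\bigcup_\ell S'_\ell\in\F$.

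The tuple $(S'_\ell)_\ell$ is determined by $U$ and a subset of $U\times[r]$ of size at most $t$. Since $|U|\le t$, there are at most $(er)^t$ such subsets. This gives the first bound.

The tuple is also determined by the admissible set of leaves. Indeed, the color of a leaf is $\pi(c,A_v)$, where $c$ is the first non-open node on its path from the root and $v$ is the parent of $c$. There are at most $(eB_j/k_j)^{k_j}$ ways to choose at most $k_j$ of $B_j$ children, so there are at most $e^{\bar H}$ admissible sets. This gives the second bound.

\paragraph{Conclusion.} We have $\sum_\ell Y_{\rho_\ell}\le W$. Combine this with \eqref{eq:len} and \eqref{eq:recomb}, average over $\pi$ using \eqref{eq:colors}, and use $r\le2D/\eps$. Simultaneously for all plans,
\[
\frac{1-\eps}2\sum_ig_i^2\cov_i(\Pi)\le\min\{H+\cost(\Pi)\log D,\ \bar H\}+C\eps^{-3}\cost(\Pi)+3r+\E_\pi W .
\]
The right side is concave and increasing in the cost. Averaging over a random plan with expected cost at most $(1+2\eps)s$ gives
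\[
\frac{1-\eps}{2\alpha}\|g\|_Q^2\le(1+2\eps)\Phi+Cs/\eps^3+3r+\E_\pi W .
\]
Take expectations and use $r\le2D/\eps\le2s/\eps$. \qed

\section{Proof of Lemma~\ref{lem:greedy}}\label{app:greedy}

\paragraph{Residual weights.} For the current plan, let $u_{i\ell}=u_i\prod(1-1/|A|)$, where the product is over the pieces that contain $i$ and whose block $A$ contains $\ell$. Then $\langle u,\cov(\Pi)\rangle=\sum_{i,\ell}(u_i-u_{i\ell})$. For a block $A$, define $u^A_i=|A|^{-1}\sum_{\ell\in A}u_{i\ell}$. These weights never increase, and the following two facts are immediate.
\begin{enumerate}
\item[(a)] Placing a piece $P$ with block $A$ has gain $u^A(P)$.
\item[(b)] An extension of gain $G$, all of whose blocks lie in $A$, decreases $\sum_iu_i^A$ by exactly $G/|A|$.
\end{enumerate}

\paragraph{Ranks of a competitor.} Fix $S\in\F$ and an admissible set of leaves carrying each element of $S$ exactly once. Let $S_v$ be the part of $S$ carried below $v$. Set $q(v)=0$ if $|S_v|\le m$. Otherwise let $q(v)$ be the least $q\ge1$ such that
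\begin{equation}\label{eq:rank}
\text{all children of $v$ have rank at most $q$, and at most one has rank $q$.}
\end{equation}
If $q(v)\ge2$, then one child has rank $q(v)$ or two children have rank $q(v)-1$. By induction, $q(v)\ge1$ implies $|S_v|>2^{q(v)-1}m$. Ranks also grow by at most one per level, so $q(\mathrm{root})\le D$. Reset $q(\mathrm{root})=D$, which preserves \eqref{eq:rank}.

Define $K_v=|S_v|$ if $q(v)=0$. Otherwise define $K_v=\frac{\eps^3}4b_va_{q(v)}^2+\sum_cK_c$, summing over the children. A non-root node of positive rank has
\[
a_{q(v)}^2\le2^{q(v)+1}/\eps^2<4|S_v|/(\eps^2m).
\]
The sets $S_v$ on one level are disjoint and $\sum_j\log_2B_j\le m$. Hence $K_{\rm root}\le(1+\eps)|S|$.

\paragraph{The induction.} We claim the following. Let $q=q(v)\ge1$ and $|A|=a_q$. Then, from any current plan, $\textsc{Open}(v,q,A)$ has score at least $u^A(S_v)-\beta K_v$, where $u^A$ is evaluated at the start of the call.

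Assume the claim for the children of $v$. At any moment, an unused child $c$ has an option of rank $q(c)$ with score at least $u^A(S_c)-\beta K_c$, for the weights at that moment. If $q(c)=0$, this follows from (a). Otherwise $u^A$ is the average of $u^{A'}$ over the blocks $A'\subseteq A$ of size $a_{q(c)}$, and we apply the claim to the best $A'$.

Choose a set $\mathcal C$ of exactly $k_j$ children that includes all those with $S_c\ne\emptyset$. Let $c^*\in\mathcal C$ have the largest rank. By \eqref{eq:rank}, the other members have rank at most $q-1$. Consider the pass of Algorithm~\ref{alg:open} that uses this $c^*$. Let $G_1$ and $G_2$ be the gains in lines 3 and 4, and let $K$ be the cost incurred in these two lines. Let $\tilde u$ be the value of $u^A$ between them.

Match the members of $\mathcal C\setminus\{c^*\}$ bijectively to the $k_j-1$ steps of line 3. A member that gets used is matched to its own step, and the others are matched arbitrarily to the remaining steps. Each member is unused at the start of its step, and the weights at that time dominate $\tilde u$. Summing the scores of these steps and of line 4, and then using (b),
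\[
\alpha_{q-1}G_1+\alpha_qG_2-\beta K\ \ge\ \tilde u(S_v)-\beta\sum_cK_c\ \ge\ u^A(S_v)-\frac{G_1}{a_q}-\beta\sum_cK_c .
\]
Now $\alpha_{q-1}+1/a_q=\alpha_q$. Subtracting $\beta$ times the cost of opening $v$ from both sides proves the claim. At the root, the claim gives \eqref{eq:oracle}.

Since \eqref{eq:oracle} can be met for all $u\ge0$ and $\beta\ge0$, no hyperplane separates $(\mathbf 1_S,-(1+\eps)s)$ from the downward closure of the convex hull of the points $(\alpha\cov(\Pi),-\cost(\Pi))$. Thus $\mathbf 1_S\in Q$.

\paragraph{Running time.} By (a), a rank-$0$ option maximizes $\sum_{i\in P}(u_i^A-\beta)$ over $P\in\F_c$ with $|P|\le m$. By \cite{nss}, one can construct in time $2^{O(m)}\mathrm{poly}(p)$ a family of maps $[p]\to[m]$ such that each set of size at most $m$ is mapped injectively by one of them. Fix a map. For each node $v$ and each $I\subseteq[m]$, compute the best member of $\F_v$ that is mapped bijectively onto $I$. This is a dynamic program over the children of $v$, whose state is the number of children used and the subset of $I$ covered. The total time is $2^{O(m)}\mathrm{poly}(N)=\mathrm{poly}(N)$.

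A call at level $j-1$ makes at most $B_j^3$ recursive calls for each pair $(q',A')$. Along a chain of calls the ranks do not increase, so there are at most $2^{d+D}\le N^2$ rank sequences. The ranks and the last block determine all the blocks. Hence there are at most $dN^5r$ calls. \qed

\section{Proof of Lemma~\ref{lem:mask}}\label{app:mask}

We use the ellipsoid method with accuracy certificates \cite{nor}. Let $Z\subset\R^\nu$ be a box. Let $F:Z\to\R^\nu$ be any map with $|\langle F(\zeta),\zeta'-\zeta''\rangle|\le M$ for all $\zeta,\zeta',\zeta''\in Z$. With $\mathrm{poly}(\nu,\log(2+M/\delta))$ evaluations of $F$ and arithmetic operations, one can find a finitely supported random point $\zeta\in Z$ such that
\begin{equation}\label{eq:cert}
\E\langle F(\zeta),\zeta-\zeta'\rangle\le\delta\qquad\text{for all }\zeta'\in Z .
\end{equation}
No monotonicity is needed. To see why, run the ellipsoid method with the cut $F(\zeta_t)$ at each center $\zeta_t\in Z$. If some $\zeta'$ had $\langle F(\zeta_t),\zeta_t-\zeta'\rangle>\delta$ for all $t$, then a copy of $Z$ shrunk towards $\zeta'$ by the factor $\delta/M$ would survive every cut. Once the volume is too small for that, linear programming duality gives weights on the points $\zeta_t$ that satisfy \eqref{eq:cert}.

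Let $\bar s=(1+\eps)s$, $\beta_0=(\|z\|^2+\delta)/\eps$ and $Z=[0,2]^p\times[0,\beta_0]$. For $\zeta=(\omega,\beta)$, let $\Pi$ be the plan of Lemma~\ref{lem:greedy} for the weights $u_i=z_i^2\omega_i$ and the price $\beta$. Define
\[
F(\zeta)=\Bigl(\bigl(z_i^2(\alpha\cov_i(\Pi)+\omega_i-1)\bigr)_{i\in[p]},\ \ \bar s-\cost(\Pi)\Bigr).
\]
Here $M\le(\|z\|^2+\delta)\,\mathrm{poly}(N,1/\eps)$. Take $\zeta$ as in \eqref{eq:cert}. Put $\bar\omega=\E\omega$ and $\bar x=\alpha\E\cov(\Pi)$, and output
\[
x_i=\min\{\bar x_i,\ (1-\bar\omega_i)_+\}.
\]

Fix $S\in\F$ and let $\varphi_i(\omega)=\omega^2-\omega\mathbf 1\{i\notin S\}$. By \eqref{eq:oracle}, $\langle F(\zeta),\zeta\rangle\ge\sum_iz_i^2\varphi_i(\omega_i)$. Apply Jensen's inequality and maximize over $\zeta'$ in \eqref{eq:cert}. This gives
\[
\sum_iz_i^2\bigl[\varphi_i(\bar\omega_i)+2(1-\bar x_i-\bar\omega_i)_+\bigr]+\beta_0\bigl(\E\cost(\Pi)-\bar s\bigr)_+\le\delta .
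\]
The function $\varphi_i$ is $2$-Lipschitz on $[0,1]$ and increasing on $[1,2]$. So the bracket is at least $\varphi_i(1-x_i)\ge-1/4$. It follows that $\E\cost(\Pi)\le\bar s+\eps\le(1+2\eps)s$, and therefore $x\in Q$. It also follows that
\[
\sum_{i\in S}z_i^2(1-x_i)^2-\sum_{i\notin S}z_i^2x_i(1-x_i)\le\delta,
\]
which is \eqref{eq:mask}. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:sharp}}\label{app:main}

Let $S=\supp(w^*)$, and let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|_Q$. We have $\|h_S\|\le\|h\|_Q\le\|h\|\le\|h\|_*$. By Cauchy--Schwarz, $\|\sqrt x\circ b\|_*\le\|b\|$ for every $x\in Q$, including $x=\mathbf 1_S$.

\paragraph{One thresholding step.} Let $z=w^*+h$ and $x=\Mask(z,\delta)$. By \eqref{eq:mask},
\begin{equation}\label{eq:step1}
\|x\circ z-z_S\|\le\|h\|_Q+\sqrt\delta .
\end{equation}
Taking $a=(w^*-x\circ z)_S$ and $b=-\sqrt x\circ h_{S^c}$, we obtain
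\begin{equation}\label{eq:step2}
w^*-x\circ z=a+\sqrt x\circ b,\qquad\supp(a)\subseteq S,\qquad\|a\|\le2\|h\|_Q+\sqrt\delta,\qquad\|b\|\le\|h\|_Q .
\end{equation}

\paragraph{Concentration.} We use the following result of \cite{lmpv}. If $G$ has $n$ standard Gaussian rows and $\mathcal T$ is a symmetric set, then with probability at least $1-2e^{-u^2}$,
\[
\sup_{h\in\mathcal T}\bigl|\|Gh\|-\sqrt n\|h\|\bigr|\le C\Bigl(\E\sup_{h\in\mathcal T}\langle g,h\rangle+u\sup_{h\in\mathcal T}\|h\|\Bigr).
\]
Take $\mathcal T=\{\Sigma^{1/2}h:\|h\|_*\le1\}$ and $u=\sqrt V$. The vector $\sqrt{\smax}\,g$ is distributed as $\Sigma^{1/2}g$ plus an independent centered Gaussian. So Jensen's inequality and Lemma~\ref{lem:noise} give $\E\|\Sigma^{1/2}g\|_Q\le\sqrt{\smax V}$. Hence
\begin{equation}\label{eq:dev}
\Bigl|\,\|Xh\|/\sqrt n-\|\Sigma^{1/2}h\|\,\Bigr|\le C\sqrt{\smax V/n}\ \|h\|_*\qquad\text{for all }h .
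\end{equation}
Next, $X^\top\xi=\|\xi\|\,\Sigma^{1/2}g_0$ with $g_0\sim N(0,I)$. Gaussian concentration, with $n\ge V\ge s/\eps^2$, gives
\begin{equation}\label{eq:conc}
\|\xi\|\le(1+\eps)\lambda\sqrt n,\qquad\|\Sigma^{1/2}g_0\|_Q\le(1+\eps)\sqrt{\smax V},\qquad\|(g_0)_S\|\le2\eps\sqrt V .
\end{equation}
The events \eqref{eq:dev} and \eqref{eq:conc} fail with total probability at most $5e^{-\eps^2V/2}$. When the constant in $V$ is large, this is at most $e^{-4s}$, and at most $e^{-4\Phi}$ for $\eps=1/4$. We work on these events. In particular, $\nu:=\|X^\top\xi/n\|_Q\le2\lambda\sqrt{\smax V/n}$.

\paragraph{One round.} Let $C_1$ be a large constant. Suppose that $n\ge C_1\kappa V$ and $J\ge C_1\kappa$, and put $R_*=C_1\nu/\smin$. Call $t$ \emph{good} if
\[
w^*-w_t=a+\sqrt{x_t}\circ b\quad\text{with}\quad\supp(a)\subseteq S,\quad\|a\|\le R_t,\quad\|b\|\le R_t .
\]
The index $0$ is good. Suppose that $t<T$ is good and $R=R_t\ge R_*$. We show that the algorithm does not stop in round $t$ and that $t+1$ is good.

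In the inner loop, \eqref{eq:mask} and the inequality $(1-x)^2\ge1-2x$ give
\[
\max_{S'\in\F}\|g_{S'}\|^2\le2\|\sqrt{x'}\circ g\|^2+\|g\|_\infty^2/2 .
\]
All singletons belong to $\F$, so this implies $\|g_S\|\le2\|\sqrt{x'}\circ g\|$. Therefore
\[
\langle g,v-w_t\rangle\le-R\|g_S\|-R\|\sqrt{x_t}\circ g\|\le\langle g,w^*-w_t\rangle .
\]
By convexity, $\langle g,v-z\rangle\le f(w^*)-f(z)$.

Both $v$ and $z$ lie within $3R$ of $w_t$ in $\|\cdot\|_*$. So \eqref{eq:dev} gives $\|X(v-z)\|^2/n\le144\smax R^2$. With $\gamma_i=2/(i+2)$, the differences $\Delta_i=f(z)-f(w^*)$ satisfy
\[
\Delta_{i+1}\le(1-\gamma_i)\Delta_i+72\gamma_i^2\smax R^2 .
\]
By induction, $\Delta_J\le288\smax R^2/(J+2)$.

Let $h=z-w^*$ at the end of the loop, so that $\|h\|_*\le5R$. Since $\Delta_J=\frac1{2n}\|Xh\|^2-\langle X^\top\xi/n,h\rangle$, we have $\|Xh\|^2/n\le10R\nu+576\smax R^2/J$. By \eqref{eq:dev},
\[
\|h\|\le\sqrt{10R\nu/\smin}+24R\sqrt{\kappa/J}+5CR\sqrt{\kappa V/n}\le R/8 .
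\]
Also $\sqrt\delta\le R/8$. So \eqref{eq:step1} gives $\|w_{t+1}-z\|\le3R/8$, and \eqref{eq:step2} shows that $t+1$ is good.

\paragraph{Proof of Theorem~\ref{thm:main}.} Let $t_*$ be the first $t$ with $R_t<R_*$ or $t=T$. The algorithm reaches $t_*$, and $t_*$ is good, so $\|w_{t_*}-w^*\|\le2R_{t_*}$. In each later round that passes the test in line 10, $\|w_{t+1}-w_t\|\le4R_t$. Therefore
\[
\|\hat w-w^*\|\le10R_{t_*}\le\varrho:=10\max\{R_*,R_T\}.
\]
For $\eps=1/4$ we have $V\le C\Phi$, because $\Phi\ge H\ge s\log2$. This gives the error bound.

For the running time, note that $\|z\|\le\|w_t\|+3R_t$ and $\|w_{t+1}\|\le\|z\|$. So $\|z\|\le6R_0$ throughout, and Lemma~\ref{lem:mask} applies with a logarithmic factor of $O(T+\log p)$. \qed

\paragraph{Proof of Theorem~\ref{thm:sharp}.} Let $\Sigma=I$ and $n\ge C_1V/\eps^2$. By \eqref{eq:step2}, $\|w'-w^*\|_*\le4\varrho$. By \eqref{eq:dev}, $|h^\top(I-X^\top X/n)h|\le C\eps\|h\|_*^2$ for all $h$. Polarization gives $\|(I-X^\top X/n)h\|_Q\le C\eps\|h\|_*$. The input to the last thresholding step is $w^*+h$, where
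\[
h=(I-X^\top X/n)(w'-w^*)+X^\top\xi/n .
\]
By \eqref{eq:step1} and \eqref{eq:conc},
\[
\|\tilde w-w^*\|\le\|h\|_Q+\|h_S\|+\sqrt\delta\le(1+C\eps)\lambda\sqrt{V/n}+CR_T .
\]
Choose $\eps$ small in terms of $\eta$. Then choose $C_\eta$ so large that $n\ge C_1V/\eps^2$ and $(1+C\eps)^2V\le(2+\eta)\Phi$. \qed

\section{Proof of Proposition~\ref{prop:info}}\label{app:info}

Scale so that $\lambda=1$. Draw $S$ uniformly from $\mathcal E$. Let $p_i=\Pr(i\in S\mid S\cap[i-1])$, $m_i=\sqrt{2\log(1/p_i)}$, and let $\mu_i=m_i$ for $i\in S$ and $\mu_i=0$ otherwise. The prior will be a multiple of $\mu$.

The chain rule for probabilities gives $\|\mu\|^2\le2H_0$ always. Also $\E\sum_ip_i\le s$ and $-(1-p)\log(1-p)\le p$, so the chain rule for entropy gives $\E\|\mu\|^2\ge2(H_0-s)$.

\paragraph{Decoding.} Let $\mathcal D=(X,y)$ consist of $M$ samples with coefficient vector $\mu/\sqrt M$. Put $Z_i=\langle X_{\cdot i},y\rangle/\|y\|$, and condition on $S$. If $i\notin S$, then $Z_i$ is standard normal. If $i\in S$, then given $y$ it is normal with variance at most $1$ and mean $\chi m_i$. Here $\chi=\|y\|/(\sqrt M(1+a))$ and $a=\|\mu\|^2/M$. Since $\|y\|^2/(1+a)$ is chi-square with $M$ degrees of freedom,
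\[
\E(1-\chi)_+\le\psi:=H_0/M+\sqrt{2/M}.
\]

Predict whether $i\in S$, from $\mathcal D$ and $S\cap[i-1]$, with odds $o_i=\exp(m_i(Z_i-m_i))$. Set $o_i=0$ if $p_i=0$. For $i\notin S$ the logarithmic loss is at most $o_i$, whose conditional mean is $p_i$. For $i\in S$ it is at most $\log2+m_i(m_i-Z_i)_+$, whose conditional mean is at most $\log2+m_i+\psi m_i^2$. The total expected loss bounds the conditional entropy of $S$, so
\[
I(S;\mathcal D)\ge H_0-2s-\sqrt{2sH_0}-2\psi H_0\ge(1-\theta)H_0 .
\]
The last step holds for any given $\theta>0$ once $H_0/s$ and $M/H_0$ are large enough.

For side information $U$, write $E_U=\E\|\mu-\E[\mu\mid U]\|^2$. By the Gaussian maximum entropy bound, each fresh sample with coefficient vector $t\mu$ adds at most $t^2E_U/2$ to the information about $S$.

Let $U$ be the estimator's $n$ samples together with its independent randomness. Rescale the estimate to an estimate $\hat\mu$ of $\mu$, and project it onto $\{v\ge0:\|v\|^2\le2H_0\}$. The projection does not increase the error. It ensures that $\langle\hat\mu,\mu\rangle\ge0$ and $\|\hat\mu-\mu\|^2\le4H_0$. Suppose, for a contradiction, that the estimator succeeds with probability greater than $0.8$.

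\paragraph{The case $c=1/8$.} Let $w^*=\mu/\sqrt{4n}$, so that $I(S;U)\le H_0/4$. With a fresh $\mathcal D$ and $\theta=0.05$, we get $0.95H_0\le H_0/4+E_U/2$. Thus $E_U\ge1.4H_0$. But success means $\|\hat\mu-\mu\|^2\le H_0/2$, so $E_U\le0.8\cdot H_0/2+0.2\cdot4H_0=1.2H_0$. This is a contradiction.

\paragraph{The case $c=2-\eta$.} Let $M=\lceil(1+\eta/4)n\rceil\le(1+\eta/3)n$ and $w^*=\mu/\sqrt M$. The estimator sees the first $n$ samples of $\mathcal D$. Then
\[
(1-\theta)H_0\le\frac nMH_0+\frac{M-n}{2M}E_U,\qquad\text{so}\qquad E_U\ge2H_0(1-5\theta/\eta).
\]
Success implies $\|\hat\mu-\mu\|^2\le(2-\eta/3)H_0$. By Markov's inequality applied to $2H_0-\|\mu\|^2$, we have $\|\mu\|^2\ge(2-\eta/6)H_0$ with probability at least $0.9$. On both events $2\langle\hat\mu,\mu\rangle\ge\eta H_0/6$. Hence $\E\langle\hat\mu,\mu\rangle\ge\eta H_0/20$. The estimator $\eta\hat\mu/40$ now shows that $E_U\le2H_0(1-\eta^2/1600)$. For $\theta<\eta^3/8000$ this is a contradiction. \qed

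\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Scale so that $\lambda=1$. As usual for reductions, real data are given to polynomially many bits. Set
\[
\theta=\eta/12,\qquad h=\lfloor(d-2)/2\rfloor,\qquad\ell_0=\lfloor\theta h/8\rfloor,\qquad\ell_1=\lfloor e^{(\tau-1)/\theta}\rfloor .
\]
These are constants. For a parameter $K\to\infty$, put $K_h=K$ and $K_j=\binom{K_{j+1}}2+1$ for $j<h$. Put
\[
s_0=\binom{K_1}2,\qquad s_1=\lfloor\theta s_0\rfloor,\qquad s=s_0+2s_1,\qquad\Lambda=s_0^{c_0}.
\]
All of these are polynomially bounded in $K$.

\paragraph{The tree.} We alternate between levels at which all children may be used ($k=B$) and levels at which only one may be used ($k=1$). Nodes of the second kind are \emph{gates}. For $j\le h$, a \emph{stage-$j$ node} has $K_j$ gates as children. Each of these gates has $\Lambda$ children, which are stage-$(j+1)$ nodes. There is a single stage-$1$ node.

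Each stage-$j$ node, for $j\le h$, holds $\binom{K_j}2$ \emph{indices} from $[s_0]$, in a fixed bijection with the pairs of its gates. The stage-$1$ node holds all indices. A gate holds the $K_j-1$ indices whose pair contains it, and passes them to each of its children. The definition of $K_j$ makes these numbers consistent.

A \emph{selection} chooses one child of every gate that it reaches, starting from the stage-$1$ node. In any selection, an index is held by exactly $2^j$ gates of selected stage-$j$ nodes. The number of such gates is therefore
\begin{equation}\label{eq:gates}
\frac{2^js_0}{K_j-1}\le\frac{2^hs_0}{K-1}.
\end{equation}
Since $\log\Lambda=O(\log K)$, there are only $e^{o(s_0)}$ selections.

\paragraph{The features.} Each index has $\ell_0$ \emph{ordinary} features. Consider a node of stage at most $h$, an index that it holds, and the corresponding gates $u,u'$. For each feature of this index we draw two tables $f,f':[\Lambda]\to\{0,1\}$. If the feature reaches the node, then it reaches the $a$-th child of $u$ when $f(a)=1$, and the $a$-th child of $u'$ when $f'(a)=1$. All ordinary features reach the stage-$1$ node. The leaves of a stage-$(h+1)$ node carry the features that reach it, and all of them may be used.

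We make two additions. The stage-$1$ node receives $s_1$ \emph{extra} gates, each of which chooses one of its own $\ell_1$ new features. A gate at the top chooses between the stage-$1$ node, a fixed set of $s$ further new features, and the singletons of all features. The depth is now $2h+2$. We add a trivial level if $d$ is odd, and complete the tree with blanks. The result is a hierarchy of depth $d$ with $N=\mathrm{poly}(s)$.

\paragraph{Two experiments.} Let $\mathcal E$ consist of the sets with one feature from each index and one from each extra gate. For $d$ large in terms of $\eta$, and $K$ large, the quantity $H_0=\log|\mathcal E|=s_0\log\ell_0+s_1\log\ell_1$ satisfies
\begin{equation}\label{eq:H0}
(1-3\theta)(\tau+\log d)s\le H_0\le(\tau+\log d)s .
\end{equation}
Draw $S\in\mathcal E$ and $w^*$ from the prior of Appendix~\ref{app:info}, with $\eta/2$ in place of $\eta$, and generate $(X,y)$. This takes polynomial time, since $\mathcal E$ is a product family and its conditional probabilities are explicit.

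In the \emph{null experiment}, all tables are uniform and independent. In the \emph{planted experiment}, we also draw an independent uniform label $\sigma_u\in[\Lambda]$ for every original gate $u$. These labels define a selection. At each selected node, and for each feature of $S$ whose index it holds, we condition the two tables on $f(\sigma_u)\ne f'(\sigma_{u'})$. All other tables remain uniform.

Suppose that an estimator as in the theorem exists. We run it, for its polynomial time bound, on the hierarchy, $s$ and $(X,y)$. We \emph{accept} if its error meets the bound in the theorem.

\paragraph{The null experiment accepts with probability at most $0.8$.} Here the hierarchy is independent of $(w^*,X,y)$, so Proposition~\ref{prop:info} applies. Combine it with \eqref{eq:H0} and the inequalities $(1-3\theta)/8\ge1/11$ and $(2-\eta/2)(1-3\theta)\ge2-\eta$.

\paragraph{The planted experiment accepts with probability at least $0.9-o(1)$.} An ordinary feature of $S$ that reaches a selected stage-$j$ node reaches exactly one selected stage-$(j+1)$ node below it. Hence $S\in\F$, and so $\supp(w^*)\in\F$. It remains to check the parameters of the hierarchy.

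Fix $S$ and an arbitrary selection. For an ordinary feature outside $S$, the selected nodes that it reaches form a branching process with offspring distribution $\mathrm{Bin}(2,1/2)$. These processes are independent across features. The probability $\pi_j$ of surviving $j$ generations satisfies $\pi_{j+1}=\pi_j-\pi_j^2/4$. So $1/\pi_{j+1}\ge1/\pi_j+1/4$, and $\pi_h\le4/h$.

The expected number of survivors is thus at most $4\ell_0s_0/h\le\theta s_0/2$. By the Chernoff bound, there are more than $s_1$ survivors with probability at most $e^{-\theta s_0/6}$. Take a union bound over the $e^{o(s_0)}$ selections. With probability $1-o(1)$, every support below the stage-$1$ node has at most $s_0+s_1+s_1=s$ elements. The largest support then has size exactly $s$, and
\[
H\le s\log2+s_1\log\ell_1+o(s)\le\tau s .
\]
On this event the estimator's guarantee applies.

\paragraph{Hybrids.} In hybrid $j$, apply the conditioning only at nodes of stage at most $j$. Hybrid $0$ is the null experiment and hybrid $h$ is the planted one. So for large $K$, some hybrids $j-1$ and $j$ have acceptance probabilities that differ by at least $0.09/h$.

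Take an instance $(f_{uv})$ of the problem in Assumption~\ref{ass} with $L=s_0$. Sample $S$, $w^*$, the data, and the labels at the stages before $j$. These labels determine the selected stage-$j$ nodes. By \eqref{eq:gates}, their original gates can be identified with distinct elements of $[L]$.

A pair $u,u'$ of gates of one such node corresponds to exactly one index, and so to exactly one feature of $S$. Use $(f_{uu'},f_{u'u})$ as the tables of that feature at that node. Generate all other tables as in hybrid $j-1$, which requires no label from stage $j$ or later.

Under the null law this produces hybrid $j-1$, and under the planted law it produces hybrid $j$. We obtain polynomial-size circuits with constant advantage for infinitely many $L$. This contradicts Assumption~\ref{ass}. \qed

\section{Low-Degree Evidence for Assumption~\ref{ass}}\label{app:lowdeg}

Put $\chi_{uv}(a)=(-1)^{f_{uv}(a)}$. The likelihood ratio of the planted law to the null law is
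\[
\E_\sigma\prod_{u<v}\bigl(1-\chi_{uv}(\sigma_u)\chi_{vu}(\sigma_v)\bigr).
\]
Expand the product. Consider a graph $G$ on a subset of $[L]$, with no isolated vertices, together with a labeling of its vertices by $[\Lambda]$. Each such pair contributes a distinct monomial of degree $2|E(G)|$, with coefficient $\pm\Lambda^{-|V(G)|}$. The projection onto degree at most $2\Delta$ therefore has squared norm
\[
\sum_{G:\,|E(G)|\le\Delta}\Lambda^{-|V(G)|}.
\]
This is also the value for $L$-partite planted clique at degree $\Delta$.

Such a graph has $t\le2\Delta$ vertices. The number of them on $t$ given vertices is at most
\[
\min\{2^{t^2/2},(2\Delta)^{2\Delta}\}\le2^{t\sqrt{\Delta\log_2(2\Delta)}}.
\]
The squared norm is thus at most
\[
1+\sum_{t\ge2}\Bigl(\frac L\Lambda\,2^{\sqrt{\Delta\log_2(2\Delta)}}\Bigr)^t,
\]
which is $1+o(1)$ when $\Lambda\ge L^2$ and $\Delta\le(\log L)^{1.9}$.

\end{document}
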